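# LASSO and Dantzig Selector Equivalence for Fourier Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the homotopy method recovers an $S$-sparse signal in $S$ steps, $\ell_1$ minimization costs no more than a greedy algorithm. The known conditions for this, and for LASSO and the Dantzig selector (DS) to share their solution path, ask for about $S^2$ measurements. We show that for Fourier measurements this quadratic rate is a real obstruction, and that one random phase mask removes it. Without a mask, there is a fixed signal on which LASSO and DS differ even with nearly $S^2$ random frequencies, and another on which $S$-step recovery fails with nearly $S^{5/3}$. With a mask, $O(S\log^3N)$ frequencies give both properties for any fixed real signal of length $N$. The positive result holds for every deterministic matrix with a flat Gram matrix. It rests on a bounded differences inequality for the support of the LASSO solution.**

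## I. Introduction

Let $x_0\in\mathbb R^N$ have support $\Gamma$ of size $S$, and let $y=Ax_0$, where $A$ has $M$ rows and unit-norm columns. A complex matrix acting on real signals is identified with the real matrix obtained by stacking its real and imaginary parts, so $A^TA$ means $\operatorname{Re}(A^*A)$. For $\tau>0$, LASSO [1] is the program

$$\text{minimize } \tau\|x\|_1+\tfrac12\|Ax-y\|_2^2, \tag{1}$$

and DS [2] is the program

$$\text{minimize } \|x\|_1 \text{ subject to } \|A^T(Ax-y)\|_\infty\le\tau. \tag{2}$$

We say that the *$S$-step property* holds if the solution of (1) is unique for every $\tau>0$, tends to $x_0$ as $\tau\to0$, and never loses an element of its support as $\tau$ decreases. The homotopy method [3] then reaches $x_0$ in at most $S$ steps.

Donoho and Tsaig [4] proved this property for $S\le(1+1/\mu(A))/2$, where $\mu(A)$ is the coherence. Asif and Romberg [5] introduced a *shrinkability* condition which also forces (1) and (2) to have the same solution for every $\tau$, and verified it in the same range. Related conditions for equivalence appear in [6], [7]. For Gaussian matrices, Su [8] showed that no element is dropped during the first $c\sqrt{M/\log N}$ steps. For underdetermined systems, the guarantees in [4], [5], [8] all need at least on the order of $S^2$ rows.

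Far fewer rows suffice at the end of the path. Any fixed signal is recovered from $O(S\log N)$ random Fourier coefficients [9], and random signs give similar results for other incoherent systems [10]–[12]. The experiments in [4] suggest that the whole path behaves equally well. Asif and Romberg asked for a proof and identified the obstacle: the supports along the path are chosen by the data, so they depend on the randomness one would like to use. Fourier matrices add a second difficulty, since their columns are not independent.

This paper gives two results for such structured matrices.

The first is positive. Multiply the columns of a matrix by independent uniform phases, the complex counterpart of random signs. This is the modulation used in spread spectrum sensing [13]. If the Gram matrix is flat in the sense of Section II-B, then

$$M\ge C\,S\log^3N$$

rows give shrinkability, the $S$-step property, and equality of the LASSO and DS paths with high probability (Theorem 1). Nothing is assumed about the magnitudes or signs of $x_0$. The result covers randomly sampled Fourier and Hadamard matrices for every support, and deterministic equiangular tight frames for most supports.

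The second is negative. Without the phases, the statement is false for Fourier and Hadamard matrices (Theorem 2). A Dirac comb with one missing tooth separates LASSO from DS almost up to $M=S^2$, so the coherence bound of [5] is optimal there up to a logarithm. A comb with a few reversed teeth violates the $S$-step property almost up to $M=S^{5/3}$.

The main step is Lemma 4. It says that, although the support at a given $\tau$ depends on all the phases, its indicator variables concentrate almost as if they were independent. For the signs of a Gaussian vector with well-conditioned covariance, a related fact is due to Barber and Kolar [14]. Our variables solve a nonlinear equation, and no conditioning of their covariance is available. We use the classical martingale proof of Gaussian concentration [15], and control polynomials inductively by those of lower degree, in the spirit of Kim and Vu [16]. Dirac combs are the standard extremal signals for Fourier sampling, and were used to show other limitations of LASSO in [11].

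## II. Preliminaries

### A. The shrinkage path

Write $G=A^TA$ and $E=G-I$. Unlabelled norms are Euclidean or operator norms, and products of vectors are entrywise. After changing the signs of columns we may assume that $x_0=b\ge0$.

For $T\subset\Gamma$, let $d^T$ equal $G_{TT}^{-1}\mathbf 1$ on $T$ and zero elsewhere. The shrinkage procedure of [5] starts at $b$ with $T=\Gamma$, moves along $-d^T$ until an entry vanishes, deletes that entry from $T$, and repeats. The signal is *$\delta$-shrinkable* if $G_{\Gamma\Gamma}$ is invertible and, at every stage, $d^T>0$ on $T$ and $|(Gd^T)_j|<\delta$ off $T$.

Suppose $\|E_{\Gamma\Gamma}\|<1$. For each $\tau\ge0$ the equation

$$u=b-\tau\mathbf 1+E_{\Gamma\Gamma}(b-u_+) \tag{3}$$

has a unique solution $u(\tau)\in\mathbb R^\Gamma$, by contraction. Put $x(\tau)=u(\tau)_+$, extended by zero. This path is continuous and piecewise affine, and $x(0)=b$. Call $T$ *active at $\tau$* if $\{u_k>0\}\subset T\subset\{u_k\ge0\}$. The next lemma is a form of [5, Lemma 2].

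**Lemma 1.** *Let $0<\delta\le1$ and $\|E_{\Gamma\Gamma}\|<1$. Suppose that*

$$\|Ed^T\|_\infty<\delta \tag{4}$$

*whenever $T$ is active at some $\tau>0$. Then $x_0$ is $\delta$-shrinkable, $x(\tau)$ is the unique solution of both (1) and (2) for every $\tau>0$, and the $S$-step property holds.*

*Proof:* On a piece of the path with support $T$, the derivative of $x$ is $-d$, where $d=d^T$. By (4), $d_k=1-(Ed)_k>0$ on $T$ and $|(Gd)_j|<\delta$ off $T$. So the supports are nested and the path is the shrinkage path. The correlation vector $G(b-x(\tau))$ vanishes at $\tau=0$ and has derivative $Gd$. It is therefore bounded by $\tau$, and by (3) it equals $\tau$ on the support. Hence $x=x(\tau)$ solves (1) and is feasible for (2).

Let $T$ be the support of $x$, and let $x'$ be feasible for (2). Then $(Gx')_k\ge(Gx)_k$ on $T$, so

$$\|x'\|_1\ge\langle Gd,x'\rangle\ge\langle Gd,x\rangle=\|x\|_1 .$$

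Equality forces $x'$ to be supported on $T$ with $(Gx')_T=(Gx)_T$, so $x'=x$. Finally, all solutions of (1) have the same image under $A$ and the same $\ell_1$ norm. They therefore solve (2) and equal $x$. ■

### B. Flat matrices and random phases

Let $\Phi\in\mathbb C^{M\times N}$ have unit-norm columns, with $M\le N$ and $N\ge3$. Put $K=\Phi^*\Phi-I$ and $p=\log N$. Let $\Gamma_n$ index the $n$ largest entries of $|x_0|$, with ties broken by index. For $\kappa\ge1$, we call $\Phi$ *$\kappa$-flat for $x_0$* if

F1. $|K_{jk}|\le\mu:=\sqrt{\kappa p/M}$ for all $j,k$;

F2. $\|K_{\Gamma\Gamma}\|\le\varepsilon:=\sqrt{\kappa Sp/M}$;

F3. $\dfrac{n}{\kappa M}\le\displaystyle\sum_{k\in\Gamma_n}|K_{jk}|^2\le\dfrac{\kappa n}{M}$ for all $j$ and all $p^2\le n\le S$.

The measurement matrix is

$$A=\Phi\operatorname{diag}(\zeta),\qquad \zeta_k=e^{\mathrm i\theta_k}, \tag{5}$$

with independent uniform phases $\theta_k$. Thus $E_{jk}=\operatorname{Re}(\bar\zeta_jK_{jk}\zeta_k)$. Absorbing the signs of $x_0$ into $\zeta$ does not change its law.

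We regard $\theta=(\theta_k)_{k\in\Gamma}$ as a point of the flat torus, with geodesic distance $\|\theta-\theta'\|$. We use two standard facts [15].

- There is an absolute constant $C_H$ such that a real $1$-Lipschitz function of uniform $\theta$ is within $C_H\sqrt p$ of its mean and of its median, except with probability $N^{-30}$.
- The probability that a continuous martingale moves by $x$ while its quadratic variation is at most $V$ is at most $2e^{-x^2/2V}$.

## III. Shrinkability and $S$-Step Recovery with Random Phases

Throughout this section $\Phi$ is $\kappa$-flat for $x_0$, $0<\delta\le1$, and

$$M\ge C_\kappa\,\delta^{-2}S\log^3N. \tag{6}$$

The letters $C,c$ denote positive constants depending only on $\kappa$. They do not depend on the constants $C_*$ and $C_2$ introduced below. The constant $C_\kappa$ is chosen last. Taking it large makes $N$ as large, and $\varepsilon p/\delta$ as small, as we wish.

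### A. A smoothed problem

Fix one value of $\tau$ and rescale $b$ so that $\tau=1$. Define

$$\beta_k=\min(b_k,1),\quad J=\{k:b_k\ge\tfrac12\},\quad s=\|\beta\|^2,$$

$$\sigma^2=s/M,\qquad \sigma_j^2=\sum_k|K_{jk}|^2\beta_k^2 .$$

Then $\sigma\sqrt p\le\varepsilon$ and $\|K_{jJ}\|\le2\sigma_j\le2\varepsilon$.

Let $t=N^{-3}$. Let $\eta$ be a smooth convex function with $\eta(u)=u_+$ for $|u|\ge t$ and $\eta''\le C/t$. Let $\Pi$ project $\mathbb C$ onto the disc of radius $1/4$. We replace (3) by the system

$$\gamma=K(\zeta h),\quad h_k=b_k-\eta(u_k),\quad u_k=b_k-1+\operatorname{Re}(\bar\zeta_k\Pi\gamma_k)\quad(k\in\Gamma), \tag{7}$$

with $h=0$ off $\Gamma$. It has a unique solution for each $\theta$, by contraction. The number $\chi_k=\eta'(u_k)\in[0,1]$ is a smoothed indicator of the support. Off $J$ we have $\chi_k=0$ and $h_k=b_k$, and in all cases $\beta_k/2\le h_k\le2\beta_k$.

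Let $\Delta$ denote the difference between the values at two points of the torus. Then $|\Delta(\zeta_kh_k)|\le C\beta_k(|\Delta\theta_k|+|\Delta\gamma_k|)$, which gives

$$\|\Delta\gamma_\Gamma\|\le C\varepsilon\|\Delta\theta\|,\quad |\Delta\gamma_j|\le C\sigma_j\|\Delta\theta\|,\quad \|\Delta u\|\le C\|\Delta\theta\|. \tag{8}$$

Adding $\pi$ to every phase changes the signs of $\zeta$ and $\gamma$ and preserves $u$. Hence $\mathbb E\gamma=0$. By concentration, $\|\gamma\|_\infty\le C\varepsilon\sqrt p<1/4$ except with probability $N^{-20}$, and then $\Pi$ has no effect.

Until the end of Section III-C, assume that $s\ge C_*p^2$, where $C_*\ge2$. The sets $\{k:\beta_k^2>r\}$ have the form $\Gamma_n$. Integrating F3 over $0<r<1$ gives $(s-p^2)/\kappa\le M\sigma_j^2\le\kappa(s+p^2+1)$, so

$$c\sigma\le\sigma_j\le C\sigma\quad\text{for all } j.$$

We next define the well-behaved phases. Put

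$$q_j=\sum_kK_{jk}^2\zeta_k^2\beta_k^2,\qquad D(\theta)=\max_{j\le N}\max\Big\{\frac{|\gamma_j|}{\sigma},\frac{|q_j|}{\mu\sigma}\Big\}.$$

The functions $\gamma_j/\sigma$ and $q_j/(\mu\sigma)$ are $C$-Lipschitz with mean zero. So $D$ is $C$-Lipschitz and $\mathbb ED\le C\sqrt p$. Fix a constant $C_0$ with $\mathbb ED\le C_0\sqrt p$ and $C_0\ge(C_H+20)\operatorname{Lip}(D)$.

Let $W$ be Brownian motion on the torus, and let $Q_vf(\theta)=\mathbb E[f(W_v)\mid W_0=\theta]$. For $0\le v\le1$ and $m=1,2$, set

$$\mathcal G_v^m=\{\theta:Q_vD(\theta)\le C_0\sqrt p\,(10-m\sqrt v)\},\qquad \mathcal G=\mathcal G_0^1 .$$

The martingale $Q_{v-r}D(W_r)$, $0\le r\le v$, rises by more than $\frac12C_0\sqrt{pv}$ with probability at most $N^{-30}$. Outside this event:

G1. if $W_0\in\mathcal G^2_v$, then $W_r\in\mathcal G^1_{v-r}$ for all $r\le v$;

G2. if $W_0\in\mathcal G^1_v$, then $W_{15v/16}\in\mathcal G^2_{v/16}$.

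On $\mathcal G$ we have $\|\gamma\|_\infty\le C\varepsilon<1/4$ and $|q_j|\le C\sigma^2p/\sqrt s$. Fix $C_*$ so that the last bound is at most $\sigma_j^2/2$. With $B_{kl}=\operatorname{Im}(\bar\zeta_kK_{kl}\zeta_l)$, we obtain on $\mathcal G$

$$\sum_l\beta_l^2B_{kl}^2=\tfrac12\big(\sigma_k^2-\operatorname{Re}(\bar\zeta_k^2q_k)\big)\ge\sigma_k^2/4. \tag{9}$$

Let $P$ be the real-linear map $(PX)_k=\chi_k\zeta_k\operatorname{Re}(\bar\zeta_kX_k)$, which is zero off $J$, and put

$$R^{(r)}=(KP)^rK,\qquad R=\sum_{r\ge0}(-1)^rR^{(r)} .$$

For $e$ supported on $\Gamma$, the solution of $X=K(e-PX)$ is $X=Re$. Each $R^{(r)}$ is symmetric as a real operator. Its entries are real $2\times2$ blocks, whose operator norms we write as $|R^{(r)}_{jk}|$.

A dot will denote the derivative in $\theta$ along a fixed direction $\lambda\in\mathbb R^\Gamma$. Differentiating (7) at a point of $\mathcal G$ gives

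$$\dot\gamma=R(\lambda\nu),\qquad \dot u_k=\operatorname{Re}(\bar\zeta_k\dot\gamma_k)+\lambda_k\operatorname{Im}(\bar\zeta_k\gamma_k), \tag{10}$$

where $\nu_k=\zeta_k(\mathrm ih_k-\chi_k\operatorname{Im}(\bar\zeta_k\gamma_k))$. In particular $\|\dot u\|\le C\varepsilon\|\lambda\|$ on $\mathcal G$.

### B. Coordinates near the threshold

Fix a smooth, bounded, nondecreasing function $\psi$ with bounded derivative and $\psi(u)=u$ on $[-2,2]$. Put

$$\Lambda(u)=\eta'(u)+\psi(N^2u).$$

Then $|\Lambda|\le C$, $0\le\Lambda'\le C/t$, and $|\Delta\chi_k|\le|\Delta\Lambda(u_k)|$. The following lemma shows that interference from the other coefficients spreads out each $u_k$, even when all the $b_k$ are equal.

**Lemma 2.** *There is $v_0=c/p\le1$ such that, for $0<v\le v_0$, $W_0\in\mathcal G_v^2$ and $k\in J$,*

$$\mathbb E\,\Lambda'(u_k(W_v))\le \frac{C}{\sigma\sqrt v}.$$

*Proof:* Write $\theta=W_v=W_0+\sqrt v\,\xi$, with $\xi$ standard Gaussian. By G1 and the choice of $v_0$, we have $\theta\in\mathcal G$ and $\|\sqrt v\,\xi\|_\infty\le1/64$, except with probability $2N^{-30}$.

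Take $\lambda_l=-\beta_lB_{kl}(W_0)/\sigma$, so that $\|\lambda\|\le C$ and $\lambda_k=0$. On the event above, (7) gives

$$\dot u_k=\frac1\sigma\sum_l\beta_lh_lB_{kl}(\theta)B_{kl}(W_0)-\sum_{l\in J}E_{kl}\chi_l\dot u_l .$$

Since $|B_{kl}(\theta)-B_{kl}(W_0)|\le|K_{kl}|/32$, the first term is at least $\sigma_k^2/(16\sigma)$ by (9). The second is at most $C\sigma\varepsilon$ in absolute value. So $\dot u_k\ge c\sigma$ on this event.

Gaussian integration by parts gives

$$\mathbb E[\Lambda'(u_k)\dot u_k]=v^{-1/2}\,\mathbb E[\Lambda(u_k)\langle\lambda,\xi\rangle]\le Cv^{-1/2}.$$

By (8), the exceptional event contributes at most $CN^{-30}/t$ to the left side and to $\mathbb E\Lambda'(u_k)$. The claim follows. ■

### C. Concentration of the support

Let $a\ge0$ and $w\in[0,\infty)^J$. Call a function $f$ on the torus *$(a,w)$-regular* if, for every pair of points,

$$|\Delta f|\le a\|\Delta\theta\|+\sum_{k\in J}w_k|\Delta\Lambda(u_k)|. \tag{11}$$

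Up to a constant, $w_k$ bounds the effect of element $k$ entering or leaving the support. Put

$$C_1=22+4C_H,\qquad \ell=C_2\varepsilon p,\qquad L=\ell/\sigma,$$

where $C_2\ge C_1$ will be fixed in Lemma 4. Then $L\ge C_1\sqrt p$, and $\ell/\delta$ is small by (6).

Call a probability law on the torus *tame* if it gives $\mathcal G$ probability at least $1-N^{-20}$, and if every real $(a,w)$-regular function lies in a fixed interval of length

$$C_1\sqrt p\,a+L\|w\| \tag{12}$$

except with probability $N^{-20}$.

We will apply this to functions that satisfy (11) only for pairs of points in a set $\mathcal A$. The right side of (11) is a pseudometric $\varrho$, and McShane's formula $\inf_{\theta'\in\mathcal A}[f(\theta')+\varrho(\theta,\theta')]$ gives a regular extension. Under a tame law we can therefore *trim* $\mathcal A$: after removing a set of probability at most $N^{-20}$, the oscillation of $f$ on what remains is at most (12). Complex and matrix values are treated one real coordinate at a time.

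Put $\alpha_r=(r+1)^{-2}$. We will use $\sum_{m+n=r-1}\alpha_m\alpha_n\le7\alpha_r$, together with $\varepsilon^r\le\alpha_r$ for all $r$ and $N\varepsilon^r\le\alpha_r$ for $r>N$.

**Lemma 3.** *Under a tame law the following hold.*

*(a) There are deterministic numbers $\rho^{(r)}_{jk}$, for $r\ge0$, $j\le N$ and $k\in J$, with*

$$\Big(\sum_{k\in J}(\rho^{(r)}_{jk})^2\Big)^{1/2}\le C\sigma\alpha_r,$$

*such that all the bounds $|R^{(r)}_{jk}|\le\rho^{(r)}_{jk}$ hold outside one event of probability $N^{-16}$.*

*(b) For each fixed unit vector $\lambda$ there is a deterministic vector $z$ with $\|z\|\le C\varepsilon$ such that $|\dot u_j|\le z_j$ for all $j\in J$, except with probability $N^{-15}$.*

*Proof:* (a) The row $R^{(r)}_{jJ}=K_{jJ}(PK_{JJ})^r$ has real rank at most two. Hence, for every $\theta$,

$$\Big(\sum_{k\in J}|R^{(r)}_{jk}|^2\Big)^{1/2}\le C'\sigma\varepsilon^r \tag{13}$$

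with a constant $C'$. We construct bounds with row norms at most $2C'\sigma\alpha_r$. Take $\rho^{(0)}_{jk}=|K_{jk}|$, and for $r>N$ take $\rho^{(r)}_{jk}=C'\sigma\varepsilon^r$.

Let $1\le r\le N$, and suppose that the bounds of lower order hold on $\mathcal A$. Telescoping gives

$$R^{(r)}(\theta)-R^{(r)}(\theta')=\sum_{m+n=r-1}R^{(m)}(\theta)\,(\Delta P)\,R^{(n)}(\theta'). \tag{14}$$

The $l$th block of $\Delta P$ has norm at most $|\Delta\chi_l|+|\Delta\theta_l|$. So $R^{(r)}_{jk}$ is $(\|w^{jk}\|,w^{jk})$-regular on $\mathcal A$, where

$$w^{jk}_l=\sum_{m+n=r-1}\rho^{(m)}_{jl}\rho^{(n)}_{lk}.$$

Trim $\mathcal A$ for all $j,k$, choose a point $\theta^\circ$ in what remains, and set $\rho^{(r)}_{jk}=|R^{(r)}_{jk}(\theta^\circ)|+4L\|w^{jk}\|$. These bounds hold on the trimmed set. By (13) and the triangle inequality, their row norms are at most

$$C'\sigma\alpha_r+4L(2C'\sigma)^2\cdot7\alpha_r\le2C'\sigma\alpha_r,$$

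since $L\sigma=\ell$ is small. There are at most $4N^3$ trimmings in total.

(b) Start from the final set in (a), intersected with $\mathcal G$. Put $Y^{(r)}=R^{(r)}(\lambda\nu)$, so that $\|Y^{(r)}_J\|\le C\varepsilon^{r+1}$. We construct bounds $|Y^{(r)}_j|\le z^{(r)}_j$, $j\in J$, by the same induction.

By symmetry, $|R^{(r)}_{jk}|\le\rho^{(r)}_{kj}$ for $j\in J$ and every $k$. On $\mathcal G$,

$$|\Delta\nu_k|\le C(|\Delta\theta_k|+|\Delta\gamma_k|)+C\varepsilon|\Delta\chi_k| .$$

Define

$$w^j_l=\sum_{m+n=r-1}\rho^{(m)}_{lj}z^{(n)}_l\quad(l\in J),\qquad \tilde w^j_k=\rho^{(r)}_{kj}|\lambda_k|\quad(k\in\Gamma).$$

By (8) and (14), $Y^{(r)}_j$ is regular on the current set, with $a=\|w^j\|+C\|\tilde w^j\|$ and weights $w^j+C\varepsilon\tilde w^j_J$. After trimming, we may take

$$z^{(r)}_j=|Y^{(r)}_j(\theta^\circ)|+CL\|w^j\|+C(\sqrt p+L\varepsilon)\|\tilde w^j\|$$

for a point $\theta^\circ$ of the trimmed set. Take the Euclidean norm over $j\in J$, and use (a), $\sigma\sqrt p\le\varepsilon$ and $\ell\le1$. This gives

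$$\|z^{(r)}\|\le C\varepsilon\alpha_r+C\ell\sum_{m+n=r-1}\alpha_m\|z^{(n)}\| .$$

Since $\ell$ is small, induction yields $\|z^{(r)}\|\le C\varepsilon\alpha_r$ for $r\le N$. For $r>N$ use $z_j^{(r)}=C\varepsilon^{r+1}$. By (10), the vector $z_j=\sum_rz^{(r)}_j+C\varepsilon|\lambda_j|$ has the required properties. ■

Lemma 3 turns concentration into bounds on individual coordinates. Combined with Lemma 2, these bounds give concentration at the next larger scale.

**Lemma 4.** *If $C_2$ is a sufficiently large constant, then the uniform law on the torus is tame.*

*Proof:* By (8), every $(a,w)$-regular $f$ satisfies the crude bound

$$\|\nabla f\|\le a+C\|w\|/t \tag{15}$$

almost everywhere. We claim that, for a constant $C_3$ independent of $C_2$, every such $f$ satisfies

$$\|\nabla Q_vf\|\le a+\frac{C_3\varepsilon\|w\|}{\sigma\sqrt v}\quad\text{on }\mathcal G^1_v,\qquad 0<v\le v_0. \tag{16}$$

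For $v\le t^2$ this follows from (15), since $\varepsilon\ge\sigma$. We extend the range of $v$ by repeated factors of $16$.

*From gradients to concentration.* Suppose that (16) holds for all times up to $v$, and let $W_0\in\mathcal G_v^2$. The martingale $Q_{v-r}f(W_r)$ has quadratic variation $\int_0^v\|\nabla Q_{v-r}f(W_r)\|^2dr$. On the event in G1, use (15) when $v-r\le t^2$ and (16) otherwise. As $\log t^{-2}=6p$, the integral is at most

$$2a^2+Cp(\varepsilon/\sigma)^2\|w\|^2,$$

where $C$ depends on $C_3$. Hence, except with probability $3N^{-30}$,

$$|f(W_v)-Q_vf(W_0)|\le11\sqrt p\,a+Cp(\varepsilon/\sigma)\|w\|. \tag{17}$$

So the law of $W_v$ is tame, provided $C_2$ is large in terms of $C_3$.

*From concentration to gradients.* Keep $W_0\in\mathcal G^2_v$ and fix a unit vector $\lambda$. By (11), Lemma 3(b) and Lemma 2,

$$\begin{aligned}|\partial_\lambda Q_vf(W_0)|&\le a+\sum_{k\in J}w_k\,\mathbb E[\Lambda'(u_k)|\dot u_k|]\\&\le a+\frac{C}{\sigma\sqrt v}\sum_{k\in J}w_kz_k+\frac{C\|w\|}{t}N^{-15}\\&\le a+\frac{C\varepsilon\|w\|}{\sigma\sqrt v}.\end{aligned}$$

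These constants depend on neither $C_2$ nor $C_3$. If $16v\le v_0$, then the identity $\nabla Q_{16v}f=Q_{15v}\nabla Q_vf$, together with G2 and (15), gives (16) at time $16v$ with a constant independent of $C_2$ and $C_3$. We choose $C_3$ to exceed this constant and the one in (15), and then choose $C_2$. This proves (16) and (17) for all $v\le v_0$.

*The uniform law.* Let $W_0$ be uniform, so that $W_{v_0}$ is uniform too. Put $g=Q_{v_0}f$ and $\bar D=Q_{v_0}D$. Except with probability $N^{-30}$, we have $\bar D(W_0)\le2C_0\sqrt p$. The larger set $\{\bar D\le8C_0\sqrt p\}$ lies in $\mathcal G^2_{v_0}$, and on it

$$\|\nabla g\|\le a':=a+C\sqrt p\,(\varepsilon/\sigma)\|w\| .$$

Let $\varphi$ equal $1$ where $\bar D\le2C_0\sqrt p$, vanish where $\bar D\ge8C_0\sqrt p$, and be affine in $\bar D$ in between. Truncate $g-\operatorname{med}g$ at $\pm2C_H\sqrt p\,a'$ and multiply it by $\varphi$. The result has median zero and Lipschitz constant at most $4a'/3$. Except with probability $N^{-30}$, it is at most $\frac43C_H\sqrt p\,a'$ in absolute value. Thus $|g(W_0)-\operatorname{med}g|\le2C_H\sqrt p\,a'$, except with probability $2N^{-30}$.

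Adding (17) gives an interval of length (12) when $C_2$ is large. By G1, $W_{v_0}\in\mathcal G$ with the required probability. ■

### D. The whole path

We can now control every support that the homotopy method visits.

**Theorem 1.** *For each $\kappa\ge1$ there is a constant $C_\kappa$ with the following property. Let $x_0\in\mathbb R^N$ have $S$ nonzero entries, let $\Phi$ be $\kappa$-flat for $x_0$, and let $A$ be given by (5). If $0<\delta\le1$ and*

$$M\ge C_\kappa\,\delta^{-2}S\log^3N,$$

*then, with probability at least $1-1/N$, the signal $x_0$ is $\delta$-shrinkable, LASSO and DS have the same unique solution for every $\tau>0$, and the $S$-step property holds.*

*Proof:* We verify (4). First fix one value of $\tau$, rescale it to $1$, and consider all $\tau'\in[1,1+t]$ together.

Work on the event that $\Pi$ has no effect in (7). Comparing (7) with (3) at $\tau'$ gives

$$\|u(\tau')-u\|\le2t\sqrt N<N^{-2}. \tag{18}$$

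So any set $T$ active at $\tau'$ lies in $J$, and $\mathbf 1_T(k)=\chi_k$ unless $|u_k|\le N^{-2}$. Put $X=K(\zeta d^T)$. Then

$$(Ed^T)_j=\operatorname{Re}(\bar\zeta_jX_j),\qquad d^T_k=\mathbf 1_T(k)\big(1-\operatorname{Re}(\bar\zeta_kX_k)\big). \tag{19}$$

It suffices to show that $\|X\|_\infty<\delta$.

*The case $s<C_*p^2$.* Here $\mu|J|\le4\mu s\le4\sqrt{C_*}\,\varepsilon p\le\delta/4$. By (19), $\|X\|_\infty\le\mu|J|(1+\|X\|_\infty)$, which gives the claim.

*The case $s\ge C_*p^2$.* By (19), $X=K(\zeta\chi+e-PX)$, where

$$e_k=\zeta_k(\mathbf 1_T(k)-\chi_k)\big(1-\operatorname{Re}(\bar\zeta_kX_k)\big).$$

Therefore

$$X=R(\zeta\chi)+Re. \tag{20}$$

By Lemma 4, we may use Lemma 3(a) for the uniform law.

For the first term of (20), put $F^{(r)}=R^{(r)}(\zeta\chi)$. Suppose that $\|F^{(n)}\|_\infty\le f_n$ for $n<r$ on the current set. By (14), $F^{(r)}_j$ is $(\|w\|,w)$-regular there, with

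$$w_l=\rho^{(r)}_{jl}+\sum_{m+n=r-1}\rho^{(m)}_{jl}f_n .$$

After trimming, its oscillation is at most $C\ell(\alpha_r+\sum_{m+n=r-1}\alpha_mf_n)$. The trimmed set has probability above $1/2$, so it contains a pair $\theta$, $\theta+\pi\mathbf 1$. At these points $F^{(r)}$ takes opposite values, so the oscillation also bounds $|F^{(r)}_j|$. Induction gives $f_r\le C\ell\alpha_r$ for $r\le N$, and (13) gives the same for $r>N$. Hence $\|R(\zeta\chi)\|_\infty\le C\ell$.

For the second term, put $\rho_{jk}=\sum_r\rho^{(r)}_{jk}$ and

$$Z_j=\sum_{k\in J}\rho_{jk}\min\{1,(2-N^2|u_k|)_+\}.$$

Then $|(Re)_j|\le Z_j(1+\|X\|_\infty)$. The function $Z_j$ is regular with $a=0$ and weights of norm at most $C\sigma$. We have $\Lambda'\ge N^2$ on $[-2N^{-2},2N^{-2}]$ and $\sigma\ge N^{-1/2}$. So Lemma 2 at $v_0$, averaged over a uniform $W_0$, shows that $Z_j=0$ with probability at least $1-C\sqrt{p/N}\ge1/2$. Tameness then gives $Z_j\le C\ell$, except with probability $N^{-20}$.

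Thus (20) yields $\|X\|_\infty\le C\ell+C\ell(1+\|X\|_\infty)$, and so $\|X\|_\infty<\delta$. In both cases the exceptional event has probability at most $N^{-15}$ and does not depend on $\tau'$ or $T$.

*All values of $\tau$.* Return to the original scale and put $\mathcal I=\bigcup_{k\in\Gamma}[b_k/2,2b_k]$. This set is covered by $CS/t\le CN^4$ intervals $[\tau,(1+t)\tau]$. With probability at least $1-1/N$, the preceding conclusions hold on all of them.

At an endpoint $\tau$ of a component of $\mathcal I$, each $b_k$ is at least $2\tau$ or at most $\tau/2$. By (7) and (18), $|u_k(\tau)-(b_k-\tau)|<\tau/2$. So $u_k(\tau)$ has the strict sign of $b_k-\tau$, and the signs agree at the two ends of any gap of $\mathcal I$. Equation (3) is affine for fixed signs, so linear interpolation solves it across the gap, and no new active set appears. The gap next to zero is handled using $u(0)=b$. Beyond $2\max_kb_k$ the support is empty. Hence (4) holds for every active set, and Lemma 1 applies. ■

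## IV. Shrinkability and Fourier Measurements

### A. With a phase mask

Flatness holds for the usual fast transforms.

**Corollary 1.** *Let $U$ be an $N\times N$ matrix with $|U_{jk}|=1$ and $U^*U=NI$, such as the Fourier or Walsh–Hadamard matrix. Let $\Phi$ consist of $M\le N$ independent uniformly chosen rows of $U$, divided by $\sqrt M$. There is an absolute constant $C$ such that, for any fixed real $S$-sparse signal, the conclusions of Theorem 1 hold with probability at least $1-2/N$ whenever $M\ge C\delta^{-2}S\log^3N$.*

*Proof:* Hoeffding's inequality gives F1. The matrix $MK_{\Gamma\Gamma}$ is a sum of $M$ independent centred matrices, each with norm and variance at most $S$. The matrix Bernstein inequality [17] gives $\|K_{\Gamma\Gamma}\|\le C(\sqrt{Sp/M}+Sp/M)$, and hence F2. With a suitable absolute $\kappa$, each fails with probability at most $N^{-2}$.

For F3, fix $j$ and $n$, and put $n'=|\Gamma_n\setminus\{j\}|$. Then $Z=M\|K_{j\Gamma_n}\|$ is the norm of a sum of $M$ independent centred vectors of length $\sqrt{n'}$, each with covariance at most the identity. We have $\mathbb EZ^2=Mn'$ and $\mathbb EZ^4\le3(Mn')^2$, so $\sqrt{Mn'/3}\le\mathbb EZ\le\sqrt{Mn'}$. Talagrand's inequality, in the two-sided form of [18], gives

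$$\mathbb P(|Z-\mathbb EZ|>x)\le2\exp\Big(-\frac{cx^2}{M+\sqrt{n'}(\mathbb EZ+x)}\Big).$$

For $x=\sqrt{Mn'}/4$, the right side is at most $2e^{-c\min(n',\sqrt M)}\le2e^{-cp^{3/2}}$. A union bound over $j$ and $n$ proves F3. ■

With a fast transform, the whole LASSO and DS path is then computed in $O(SN\log N+S^3)$ operations. The matrix $\Phi$ can also be deterministic.

**Corollary 2.** *Let $\Phi$ be an equiangular tight frame with $N\ge2M$, and let $M\ge C\delta^{-2}S\log^3N$. For all but a fraction $1/N$ of the supports of size $S$, Theorem 1 applies to every real signal with that support.*

*Proof:* For $j\ne k$ we have $|K_{jk}|^2=(N-M)/(M(N-1))\in[1/(2M),1/M]$. This gives F1 and F3. By [12, Theorem B], a uniformly random support satisfies

$$\|K_{\Gamma\Gamma}\|\le C\big(\mu(\Phi)\sqrt{S\log N}+S\|\Phi\|^2/N\big)$$

with probability at least $1-1/N$. Since $\|\Phi\|^2=N/M$, F2 follows. ■

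### B. Without a phase mask

We now show that random frequencies alone do not suffice. Index the coordinates by $\mathbb Z_N$ or by $\mathbb Z_2^{\log_2N}$. Let the rows of $A$ be $M$ independent uniform characters, divided by $\sqrt M$. These are the usual partial Fourier and Hadamard ensembles. Apart from $G$ and $E$, the auxiliary notation below is independent of Section III.

**Theorem 2.** *Let $H$ be a subgroup of order $n$, and suppose that $n\to\infty$ and $M/(n\log^4N)\to\infty$.*

*(a) Let $M=o(n^2)$ and $x_0=\mathbf 1_{H\setminus\{0\}}$. With probability tending to one, there is an interval of $\tau$ on which LASSO and DS have no common solution. At its left endpoint, DS solutions have $\ell_1$ norm at most $1$, while the $\ell_1$ norm of LASSO solutions tends to infinity in probability.*

*(b) Let $M=o(n^{5/3}/\log n)$. There is a deterministic signal with support $H$, and entries of modulus $1+o(1)$, for which the $S$-step property fails with probability tending to one.*

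*Proof:* Put $\epsilon=\sqrt{n/M}$ and $E_H=E_{HH}$. Asymptotic estimates below hold in probability.

The entry $G_{kl}$ depends only on $k-l$, so $G_{HH}\mathbf 1=\tau_0\mathbf 1$. Here $\tau_0$ is $n/M$ times the number of sampled characters that are trivial on $H$, so $\tau_0=1+O(\epsilon)$. The scalar and matrix Bernstein inequalities give

$$\|E_H\|=O(\epsilon\sqrt{\log n}),\qquad \max_{k,l\in H}|E_{kl}|=O\big(\sqrt{(\log n)/M}\big),$$

$$\max_{j,k}|E_{jk}|=o(1),\qquad \max_{j\notin H}|(G\mathbf 1_H)_j|=o(1).$$

We also claim that

$$0.4\epsilon^2\le(E_H^2)_{kk}\le1.1\epsilon^2,\qquad \mathbb E\big[(E_H^2)_{kl}^2\big]\le Cn/M^2\quad(k\ne l). \tag{21}$$

Let $X_m(k)$ be the real part of the $m$th character at $k\ne0$, and set $X_m(0)=0$. These variables are centred, and $\mathbb EX_m(k)X_m(l)=\frac12(\mathbf 1_{k=l}+\mathbf 1_{k=-l})$ for $k,l\ne0$. We have

$$M^2(E_H^2)_{0l}=\sum_{m,m'}\sum_{k\in H}X_m(k)X_{m'}(k-l).$$

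The inner sums with $m\ne m'$ are centred, have second moment at most $n$, and are uncorrelated for different unordered pairs. Those with $m=m'$ are independent and bounded by $n$. Their mean lies in $[(n-1)/2,n]$ if $l=0$. It lies in $[0,1]$ if $l\ne0$, because $2k=l$ then has at most two solutions. The total variance is $O(M^2n)$. Translation invariance now gives (21).

(a) Let $\Gamma=H\setminus\{0\}$ and $w=(E_{k0})_{k\in\Gamma}$. Then $Gx_0=\tau_0\mathbf 1-w$ on $\Gamma$. At $\tau=\tau_0$, equation (3) reads

$$x=(-w-E_{\Gamma\Gamma}x)_+ .$$

By (21), $\|x\|=O(\epsilon)$ and $\|x-(-w)_+\|=o(\epsilon)$.

On $\Gamma$, the correlations $G(x_0-x)$ equal $\tau_0-o(1)$ and are at most $\tau_0$, with equality on the support of $x$. Off $\Gamma$ they are $o(1)$, because $(Gx_0)_j=o(1)$ there and $\|Gx\|_\infty\le\|Ax\|=o(1)$. Hence $x$ solves (1).

We have $\mathbb E\|w\|_4^4\le3n/M^2$ and $\|w\|_1\ge\|w\|^3/\|w\|_4^2$. So $\|w\|_1$ is at least of order $\epsilon\sqrt n=n/\sqrt M$, which tends to infinity. Since $\sum_kw_k=\tau_0-1$,

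$$\|x\|_1\ge\tfrac12\|w\|_1-\tfrac12|\tau_0-1|-o(\epsilon\sqrt n)\longrightarrow\infty .$$

On the other hand, $x'=-\mathbf 1_{\{0\}}$ gives $G(x_0-x')=G\mathbf 1_H$, whose sup norm is $\tau_0$. So $x'$ is feasible for (2) at every $\tau\ge\tau_0$, and $\|x'\|_1=1$. All LASSO solutions have the same $\ell_1$ norm, which is continuous in $\tau$. This proves (a).

(b) Let $\omega\to\infty$, and put

$$r=\lceil\omega/\epsilon\rceil,\qquad \Delta=\sqrt{\omega r(\log n)/M}.$$

The assumptions on $M$ allow $\omega$ to grow so slowly that

$$\Delta=o(\epsilon^2),\qquad r^3=o(n),\qquad \omega^3\epsilon\log^2n=o(1). \tag{22}$$

Choose $V\subset H$ of size $r$. Let $(\beta_l)_{l\in V}$ be an arithmetic progression centred at zero with spacing $\epsilon^2/10$. Set $x_0=\mathbf 1_H-q$, where $q_l=2+\beta_l$ on $V$ and $q=0$ elsewhere. The vector $v=E_Hq$ satisfies $\|v\|_\infty\le\Delta$ by Bernstein's inequality.

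Suppose that the $S$-step property holds. Then every LASSO solution is supported in $H$, and its nonzero entries have the signs of $x_0$. At $\tau=\tau_0\pm\Delta$, the optimality conditions give

$$x_k=\big(\mp\Delta-v_k-(Ex)_k\big)_+\qquad(k\in H\setminus V),$$

$$-x_l=\big(2+\beta_l-2\tau_0\mp\Delta+v_l+(Ex)_l\big)_+\qquad(l\in V). \tag{23}$$

It follows that $\|x\|=O(\Delta\sqrt n+\omega\epsilon\sqrt r)=O(\omega^{3/2}\sqrt{\epsilon\log n})$. By (22), $\|x\|=o(1)$ and $\|E_Hx\|=o(\epsilon)$. So, on $H\setminus V$ and up to an error of norm $o(\epsilon)$, the solution equals $0$ at $\tau_0+\Delta$ and equals $\Delta\mathbf 1-v$ at $\tau_0-\Delta$.

Each row of $E_H$ has norm $O(\epsilon)$, and its restriction to $V$ has norm at most $\Delta$. Therefore, uniformly in $l\in V$,

$$(Ex)_l=\begin{cases}o(\epsilon^2)&\text{at }\tau_0+\Delta,\\ \Delta(\tau_0-1)-(E_H^2q)_l+o(\epsilon^2)&\text{at }\tau_0-\Delta.\end{cases}$$

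By (21) and (22), the off-diagonal terms of $(E_H^2q)_l$ sum in absolute value to at most

$$3\sqrt r\Big(\sum_{k,k'\in V,\ k\ne k'}(E_H^2)_{kk'}^2\Big)^{1/2}=O(r^{3/2}\sqrt n/M)=o(\epsilon^2).$$

The diagonal term is at least $(0.8-o(1))\epsilon^2$. Thus $(Ex)_l\le-0.7\epsilon^2$ at $\tau_0-\Delta$.

The progression $(\beta_l)$ has length of order $\omega\epsilon$, while $\tau_0-1=O(\epsilon)$. So some $l\in V$ has $2+\beta_l-2\tau_0\in[0.2\epsilon^2,0.4\epsilon^2]$. By (23), $x_l$ is nonzero at $\tau_0+\Delta$ and zero at $\tau_0-\Delta$. This contradicts the $S$-step property. ■

**Remark.** *Take $N=n^2$ and $M=\lceil n^{3/2}\rceil$. Both failures in Theorem 2 then occur with probability tending to one. By Corollary 1, the same two signals, sampled at the same frequencies through a phase mask, are recovered in $S$ steps along a path common to LASSO and DS.*

## V. Discussion

Theorems 1 and 2 show that the dependence problem raised in [5] is more than technical. For a comb, the interference is the same on every tooth. A single defect then decides the order in which the teeth enter, and the support aligns with one column of the Gram matrix. Random phases spread the interference over a range of order $\sigma$. Lemma 4 shows that this spread prevents any such alignment, whatever the magnitudes of the signal.

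Several questions remain open. Theorem 1 exceeds the rate $S\log N$ hoped for in [5] by a factor $\log^2N$, and it treats only noiseless measurements. Its proof uses the continuity of the phases, so it does not cover masks with values $\pm1$. For unmasked Fourier sampling, Theorem 2(a) and the coherence bound identify $S^2$, up to a logarithm, as the number of measurements needed for equivalence on the worst fixed signal when a suitable subgroup exists. For the $S$-step property alone, we know only that the corresponding exponent lies between $5/3$ and $2$.
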